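# Inference in Difference-in-Differences with Few Treated Clusters of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With few treated clusters, Difference-in-Differences (DID) inference borrows the distribution of the treated errors from the controls. When clusters differ in size, the usual correction assumes that size changes only the scale of this distribution. We show that this assumption can be dropped. If outcomes are averages over exchangeable individuals, a reweighting of the controls that depends only on cluster sizes gives uniform confidence bands with a finite-sample bound on the coverage error. Adoption may be staggered, effects heterogeneous, and cluster shocks arbitrary. A treated cluster may even be smaller or larger than every control. If the control sizes fill a range, the minimax rate in that case is $\min(N_0,n)^{-\omega/2}$ up to logarithms, and our method attains it. Here $N_0$ is the number of controls, $n$ is the smallest cluster size, and $\omega$ is an explicit ratio of elliptic integrals.

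## 1 Introduction

When only a few clusters are treated, their errors do not average out, so a DID confidence band requires their whole distribution. Conley and Taber (2011) estimate it from the controls, assuming that errors are identically distributed. This fails when outcomes are averages over different numbers of individuals. Ferman and Pinto (2019) therefore rescale the control residuals with a fitted variance function. Alvarez and Ferman (2023) carry this correction over to staggered adoption and uniform bands.

Rescaling is justified by a *scale model*, under which standardized errors have the same distribution at all sizes. Recent work continues to use this model (Alvarez and Ferman, 2026). Aggregation, however, implies only the variance function. We give an example in which that function is known and a nominal 95% interval has limiting coverage below 69%. Other approaches require exchangeable clusters (Liu and Xu, 2026), approximate symmetry (Canay et al., 2017), or approximate normality with a bound on relative variances (Hagemann, 2020). Alvarez et al. (2026) survey the area.

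In this paper, we determine how much can be learned from aggregation itself. Each cluster has its own random distribution of individual shocks, and we observe only cluster averages and sizes. We obtain three results.

1. A closed-form reweighting of the controls yields uniform bands. Their coverage error is at most a logarithmic factor times $\sum_j\rho_j$, where $\rho_j$ is computed from the sizes alone (Theorem 1 and Corollary 1).
2. If $n\ge N_0$, no method improves on this accuracy by more than logarithmic factors, for *any* configuration of control sizes. With several treated clusters, we require their sizes to be equal or to differ by a fixed factor (Theorem 2).
3. If control sizes fill a range and some treated cluster lies outside it, the minimax rate is $\min(N_0,n)^{-\omega/2}$ up to logarithms, with $\omega\in(0,1)$ given explicitly. The term in $n$ is a failure of identification, which more controls cannot remove (Corollary 2).

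The main idea is that the probability of any event is, up to a normal approximation within clusters, an analytic function of cluster size. Its bounds do not depend on the distribution of the cluster shocks.

Several tools come from elsewhere. Extrapolation across noise levels appears in Cook and Stefanski (1994). Gaillac and Gautier (2022) extrapolate in random coefficient models, under tail and smoothness conditions on the mixing law that we do not need. The preprint arXiv:2612.32361 recovers moments of a random effect from means of groups of several sizes. Our duality between weights and least favorable perturbations follows Donoho (1994) and Polyanskiy and Wu (2019). Power laws for analytic continuation are classical; see Grabovsky and Hovsepyan (2018), Trefethen (2020) and Brown and Grabovsky (2024). Our contribution is to reduce the inference problem to such a continuation problem in both directions, including for finite clusters of non-normal individuals.

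## 2 Setting

Clusters $j=1,\dots,N_1$ adopt treatment, possibly at different dates. The $N_0$ clusters in $\mathcal I_0=\{N_1+1,\dots,N\}$ never do. For each cluster we observe a size $Z_i\in\mathbb N$ and outcomes in $T$ periods,

$$\mathbf Y_i=\theta_i\mathbf 1+\boldsymbol\gamma+\boldsymbol\alpha_i+\boldsymbol\eta_i\in\mathbb R^T .$$

The vector of effects $\boldsymbol\alpha_i$ is zero in untreated periods and otherwise unrestricted. Sizes, adoption dates, $\theta_i$, $\boldsymbol\gamma$ and $\boldsymbol\alpha_i$ are nonrandom.

**Assumption 1 (Aggregation).** $P_1,\dots,P_N$ are iid random probability measures on $\mathbb R^T$ with law $\Pi$. Given them, the individual shocks $\mathbf u_{i,m}\sim P_i$ are independent, and $\boldsymbol\eta_i=Z_i^{-1}\sum_{m=1}^{Z_i}\mathbf u_{i,m}$.

By de Finetti's theorem, this allows any dependence within clusters that is exchangeable at all sizes. Serial correlation is unrestricted. The substantive requirement is that the law of $P_i$ does not vary with size or treatment status.

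For $P$ with mean $f$ and covariance matrix $\Sigma$, let $\beta(P)=\int\|(\Sigma^{+})^{1/2}(u-f)\|^3\,dP(u)$, where $\Sigma^+$ is the pseudoinverse.

**Assumption 2 (Within-cluster tails).** Almost surely $P_i$ has finite second moments, and $\mathbb E\,\beta(P_i)\le\bar\beta$.

Write $\mathcal P(\bar\beta)$ for the set of such laws $\Pi$. Since $\beta$ is standardized, the joint distribution of the cluster mean and the within-cluster covariance is left free.

**Example 1.** The panel model of Alvarez and Ferman (2023, Appendix A) has $\mathbf u_{i,m}=\mathbf f_i+\boldsymbol\epsilon_{i,m}$. If the two components are iid and independent of each other, our assumptions hold whenever $\boldsymbol\epsilon$ has three moments. The law of $\mathbf f_i$ is arbitrary.

**Example 2.** A survey draws $Z_i$ residents of state $i$ independently. Then $P_i$ is the distribution of shocks among the state's residents, whatever spatial dependence produced it. Its dispersion may move with its mean, as it does for binary outcomes.

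## 3 Estimator

We use the estimators of Alvarez and Ferman (2023). For each treated cluster, let $M_j\ne0$ be a $K\times T$ matrix with $M_j\mathbf 1=0$; in their notation, $M_j=B_jA_j$. We drop any row that is zero in every $M_j$. With $\bar{\mathbf Y}_0$ the average of the controls, the target and its estimator are

$$\bar{\boldsymbol\alpha}=\sum_{j=1}^{N_1}M_j\boldsymbol\alpha_j,\qquad \hat{\bar{\boldsymbol\alpha}}=\sum_{j=1}^{N_1}M_j(\mathbf Y_j-\bar{\mathbf Y}_0).$$

This covers average effects and event-study paths. The estimation error is $S-\hat c$, where

$$S=\sum_{j=1}^{N_1}M_j(\boldsymbol\gamma+\boldsymbol\eta_j),\qquad \hat c=\sum_{j=1}^{N_1}M_j\bar{\mathbf Y}_0 .$$

The vector $\hat c$ is observed, and $S$ is independent of the controls. Let $\mu$ be the law of $S$, and let $\mathcal R$ be the class of products of $K$ intervals.

Any $\hat R\in\mathcal R$ computed from the controls defines a band $\{a:\sum_jM_j\mathbf Y_j-a\in\hat R\}$. Its coverage given the controls is $\mu(\hat R)$. We therefore estimate $\mu$ in the norm $\|\nu\|_{\mathcal R}=\sup_{R\in\mathcal R}|\nu(R)|$.

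## 4 Inference method

For $K=N_1=1$, the rescaling method multiplies each control residual by the ratio of the treated to the control standard deviation. Its critical value is the $1-\alpha$ quantile of the absolute rescaled residuals. This can fail even in Example 1.

**Proposition 1.** *Let $K=N_1=1$ and $M_1\boldsymbol\eta_i=f_i+\sqrt{Z_1/Z_i}\,\xi_i$. Suppose the pairs $(f_i,\xi_i)$ are iid, $\xi_i$ is standard normal, and $f_i$ is independent of $\xi_i$ with mean zero and finite variance.*

*(i) If the error laws at two different sizes agree up to scale, then $f_i$ is normal or degenerate.*

*(ii) Suppose the control ratios $Z_i/Z_1$ lie in $[1,b]$ and are asymptotically uniform there. Even with the true variances, the infimum over laws of $f_i$ of the limiting coverage of the rescaling method is at most $\mathbb P\big(|\xi|\le\{\alpha(b-1)\}^{-1/2}\big)$.*

**Proof.** See Appendix B.1. ∎

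For $\alpha=0.05$ and $b=21$, the bound is $0.683$. It tends to zero as $b$ grows.

Our method reweights the controls and leaves their scale alone. Define

$$n=\min_{i\le N}Z_i,\qquad r=\min(N_0,n),\qquad \tau=N_0/r,\qquad L=1+\log r,$$

and

$$\mathsf k(Z,Z')=\left(\frac{2\sqrt{ZZ'}}{Z+Z'}\right)^{K}.$$

Let $\mathbf G=(\mathsf k(Z_i,Z_{i'}))_{i,i'\in\mathcal I_0}$ and $\mathbf k_j=(\mathsf k(Z_i,Z_j))_{i\in\mathcal I_0}$. The procedure has four steps.

1. For each treated $j$, compute
$$w_j=(w_{ij})_{i\in\mathcal I_0}=(\mathbf G+\tau I)^{-1}\mathbf k_j,\qquad \rho_j=(1-\mathbf k_j'w_j)^{1/2}.$$
2. Let $\hat\nu_j$ be the signed measure that puts mass $w_{ij}$ at $M_j\mathbf Y_i$ for each $i\in\mathcal I_0$.
3. Let $\hat\mu_j$ minimize $\|\cdot-\hat\nu_j\|_{\mathcal R}$ among probability measures on the grid $\prod_{k=1}^K\{(M_j\mathbf Y_i)_k:i\in\mathcal I_0\}$. This is a finite linear program.
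4. Let $S^*$ be the sum of independent draws from $\hat\mu_1,\dots,\hat\mu_{N_1}$, and call its law $\hat\mu$. Choose positive normalizations $\hat\iota_k$ from the controls. Let $\hat q$ be the $1-\alpha$ quantile of $\max_k|S_k^*-\hat c_k|/\hat\iota_k$, and report
$$\mathcal C=\prod_{k=1}^K\big[\hat{\bar\alpha}_k-\hat\iota_k\hat q,\ \hat{\bar\alpha}_k+\hat\iota_k\hat q\big].$$

To state the guarantee, put $s=K/2$ and $g_Z(v)=Z^s\exp(sv-Ze^v)/\Gamma(s)$ for $v\in\mathbb R$. With $C_T=42T^{1/4}+16$, let

$$\varepsilon=2\sum_{j=1}^{N_1}\left[\Big\|g_{Z_j}-\sum_{i}w_{ij}g_{Z_i}\Big\|_1+4\sqrt{K\log(N_0+1)}\,\|w_j\|_2+C_T\bar\beta\Big(\frac1{\sqrt{Z_j}}+\sum_i\frac{|w_{ij}|}{\sqrt{Z_i}}\Big)\right].$$

This number does not depend on the outcomes.

**Theorem 1.** *Under Assumptions 1 and 2, for all $N_0$, $N_1$ and all cluster sizes,*

$$\mathbb E\|\hat\mu-\mu\|_{\mathcal R}\le\varepsilon\le C\Big(\bar\beta+\sqrt{L+\log(\max_iZ_i/n)}\Big)\sum_{j=1}^{N_1}\rho_j ,$$

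*where $C$ depends only on $K$ and $T$.*

**Corollary 1.** *Under the same assumptions, let $\hat\pi=\mathbb P(\bar{\boldsymbol\alpha}\in\mathcal C\mid\text{controls})$. Then $\mathbb E(1-\alpha-\hat\pi)_+\le\varepsilon$. In particular, if $\varepsilon<\alpha$, the band with nominal level $1-\alpha+\varepsilon$ has coverage at least $1-\alpha$. If the coordinates of $S$ have continuous distributions, then also*

$$\mathbb E|\hat\pi-(1-\alpha)|\le\varepsilon .$$

**Proof.** See Appendix B.2 for both results. ∎

**Remark 1.** The procedure does not use $\bar\beta$; only the level correction does. The constants in $\varepsilon$ are conservative, so that correction is informative only in large samples. The program in Step 3 is small for $K=1$, but its size grows exponentially in $K$.

**Remark 2.** The effects do not enter $S$. If they are random, $\mathcal C$ is a prediction band for $\bar{\boldsymbol\alpha}$ in the sense of Alvarez and Ferman (2025).

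## 5 Optimality

We first evaluate $\rho_j$ when the control sizes fill a range. Fix $b>1$ and $c_0\in(0,1)$.

**Assumption 3 (Range of sizes).** For some $\underline Z>0$, the relative sizes $x_i=Z_i/\underline Z$ lie in $[1,b]$ for controls and in $[c_0,1/c_0]$ for treated clusters. Every subinterval of $[1,b]$ of length $t\ge r^{-1/2}$ contains the relative sizes of at least $c_0tN_0$ controls.

The last condition holds with probability tending to one, as $r\to\infty$ and for small $c_0$, if control sizes are obtained by rounding iid draws whose relative sizes have a density bounded below on $[1,b]$.

Define

$$I(x)=\int_0^x\frac{dt}{\sqrt{(1-t^2)(b^2-t^2)}},\qquad
\omega(x)=\begin{cases}I(x)/I(1),&0<x<1,\\ 1,&1\le x\le b,\\ I(b/x)/I(1),&x>b.\end{cases}$$

**Proposition 2.** *Under Assumption 3, there are positive constants $c,C,r_0$, depending only on $K,b,c_0$, such that for $r\ge r_0$,*

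$$cL^{-C}r^{-\omega(x_j)/2}\le\rho_j\le CL^{C}r^{-\omega(x_j)/2}.$$

**Proof.** See Appendix B.3. ∎

Since $\omega>0$ everywhere, the bands are asymptotically valid for fixed $N_1$ as $r\to\infty$, even without overlap in size.

We next show that $\rho_j$ measures the difficulty of the problem itself. Call a rectangle $R$ *$D$-balanced* if $[-q,q]^K\subseteq R\subseteq[-Dq,Dq]^K$ for some $q\ge0$. Some restriction of this kind is needed in a lower bound for bands. Otherwise, a band could ignore a treated cluster by being arbitrarily wide in the coordinates that it affects.

**Theorem 2.** *Fix $\bar\beta,d>0$, $D\ge1$ and $\alpha\in(0,1)$. Suppose any two distinct treated sizes differ by a factor of at least $1+d$. Let $j$ be a treated cluster, and suppose that either*

*(a) $n\ge N_0$, with otherwise arbitrary control sizes; or*

*(b) $n<N_0$, Assumption 3 holds, $x_j$ is at distance at least $d$ from $[1,b]$, and $r\ge r_0$.*

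*Put $\delta=cL^{-C}\rho_j$, and set all fixed effects and treatment effects to zero. There are $\Pi_+,\Pi_-\in\mathcal P(\bar\beta)$, both giving symmetric errors with $\mathbb E\|\boldsymbol\eta_i\|^2\le C(1+Z_j/Z_i)$, with the following properties.*

*(i) Every estimator $\tilde\mu$ has $\|\tilde\mu-\mu\|_{\mathcal R}\ge\delta$ with probability at least $1/4$ under one of the two laws.*

*(ii) For every data-dependent rectangle $\hat R$, the following has probability at least $1/4$ under one of the two laws: either $\hat R$ is not $D$-balanced, or $|\mu(\hat R)-(1-\alpha)|\ge\delta$.*

*(iii) In case (b), the two laws give exactly the same outcome distribution at every integer size in $[\underline Z,b\underline Z]$.*

*The positive constants $c,C,r_0$ depend only on $M_1,\dots,M_{N_1},\bar\beta,d,D,\alpha$ and, in case (b), on $b,c_0$.*

**Proof.** See Appendix B.4. ∎

Under Assumption 3, the moment bound gives $\hat c\to0$ in probability under both laws. A constant-width band around the DID estimator with nearly correct coverage then has a 2-balanced $\hat R$ with probability tending to one. So (ii) restricts every choice of critical value for such bands.

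**Corollary 2.** *Let Assumption 3 hold with $N_1$, the matrices $M_j$ and $x_1,\dots,x_{N_1}$ fixed. Put $\omega_*=\min_{j\le N_1}\omega(x_j)$. If some treated $x_j$ lies outside $[1,b]$, or if $n\ge N_0$, then for large $r$,*

$$cL^{-C}\,r^{-\omega_*/2}\ \le\ \inf_{\tilde\mu}\ \sup_{\Pi\in\mathcal P(\bar\beta)}\mathbb E\|\tilde\mu-\mu\|_{\mathcal R}\ \le\ CL^{C}\,r^{-\omega_*/2}.$$

*The procedure of Section 4 attains the upper bound.*

**Proof.** Combine Theorem 1, Proposition 2, and Theorem 2 for a $j$ that attains $\omega_*$. ∎

**Remark 3.** If $n\ge N_0$ and all treated sizes are inside the range, dropping the scale model costs only logarithmic factors relative to $N_0^{-1/2}$. Outside the range, the cost is polynomial. For $b=10$, a treated cluster half as large as the smallest control has $\omega\approx0.33$. So does one twice as large as the largest. As $b\to\infty$, $\omega(x)\to(2/\pi)\arcsin x$ for $x<1$, which is the form of exponent that Brown and Grabovsky (2024) find for completely monotone functions.

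**Remark 4.** The lower bounds concern aggregate data, and coverage conditional on the controls. They do not exclude better rates with individual-level data or for unconditional coverage. We do not determine the logarithmic factors, or the optimal rate when $n\ll N_0$ and every treated size is inside the range.

## Appendix A: Auxiliary results

Constants $c,C$ may change from line to line. The Fourier transform is $\mathcal Fh(t)=\int e^{ity}h(y)\,dy$.

### A.1 The weights

Put $\bar g_Z=g_Z/\|g_1\|_2$. A gamma integral gives $\langle\bar g_Z,\bar g_{Z'}\rangle=\mathsf k(Z,Z')$ in $L^2(\mathbb R)$. Let $\Delta_j=\bar g_{Z_j}-\sum_iw_{ij}\bar g_{Z_i}$. By the definitions of $w_j$ and $\rho_j$,

$$\langle\Delta_j,\bar g_{Z_i}\rangle=\tau w_{ij}\quad(i\in\mathcal I_0),\qquad\langle\Delta_j,\bar g_{Z_j}\rangle=\rho_j^2 .$$

Hence $\rho_j^2=\|\Delta_j\|_2^2+\tau\|w_j\|_2^2$, and

$$\|\Delta_j\|_2\le\rho_j,\qquad\|w_j\|_2\le\frac{\rho_j}{\sqrt\tau},\qquad\|w_j\|_1\le\sqrt r\,\rho_j,\qquad\frac1{2\sqrt r}\le\rho_j\le1. \tag{1}$$

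The lower bound on $\rho_j$ follows from $1\le\|\Delta_j\|_2+\|w_j\|_1$.

Let $\mathcal B$ be the set of functions $Z\mapsto\langle\psi,\bar g_Z\rangle$ with $\psi$ real and $\|\psi\|_2\le1$. They are bounded by one. For $t>0$, let $B_t(x)=(x-t)/(x+t)$.

**Lemma 1.** *(i) Some $H_j\in\mathcal B$ has $H_j(Z_j)=\rho_j$ and $\sum_{i\in\mathcal I_0}H_j(Z_i)^2\le\tau$.*

*(ii) Every $H\in\mathcal B$ has $|H(Z_j)|\le\rho_j\big(1+\sqrt r\max_{i\in\mathcal I_0}|H(Z_i)|\big)$.*

*(iii) If $H\in\mathcal B$, then $B_tH\in\mathcal B$.*

**Proof.** For (i), take $\psi=\Delta_j/\rho_j$. For (ii), write $H(Z_j)=\langle\psi,\Delta_j\rangle+\sum_iw_{ij}H(Z_i)$ and use (1). For (iii), note that

$$\{1-B_t(x)B_t(y)\}\,\mathsf k(x,y)=\frac{4t\sqrt{xy}}{(x+t)(y+t)}\left(\frac{2\sqrt{xy}}{x+y}\right)^{K-1}$$

is a positive semidefinite kernel. So $\bar g_Z\mapsto B_t(Z)\bar g_Z$ extends to a linear contraction $\mathcal M$ of $L^2$. Then $B_t(Z)H(Z)=\langle\mathcal M^*\psi,\bar g_Z\rangle$. ∎

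### A.2 Analytic functions

**Lemma 2.** *Let Assumption 3 hold and $r$ be large. Let $\Phi$ be analytic and bounded by one on $\operatorname{Re}\zeta>1/2$, and real on the real axis. If $N_0^{-1}\sum_{i\in\mathcal I_0}\Phi(x_i)^2\le1/r$, then $\|\Phi\|_{C^7[1,b]}\le CL^Cr^{-1/2}$.*

**Proof.** The function is bounded on the disc with center $(1+b)/2$ and radius $b/2>(b-1)/2$. By Cauchy's estimates, a Taylor polynomial $Q$ of degree at most $m=\lceil CL\rceil$ is within $r^{-1/2}$ of $\Phi$ in $C^7[1,b]$.

Markov's inequality gives $\|Q'\|_\infty\le2m^2\|Q\|_\infty/(b-1)$ on $[1,b]$. So $|Q|\ge\|Q\|_\infty/2$ on a subinterval of length $(b-1)/(4m^2)$. For large $r$, this subinterval contains at least $cN_0/m^2$ controls. The mean of $Q(x_i)^2$ over the controls is at most $4/r$, so $\|Q\|_\infty\le Cmr^{-1/2}$. Repeated use of Markov's inequality bounds the derivatives. ∎

The next lemma collects classical facts on the Zolotarev condenser $([-b,-1],[1,b])$.

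**Lemma 3.** *(i) The function $\omega$ extends to a bounded continuous function on $\operatorname{Re}\zeta\ge0$ that is harmonic in the open half-plane off $[1,b]$ and satisfies $\omega(\zeta)\le\operatorname{Re}\zeta$.*

*(ii) For large $r$, some finite product $B$ of factors $B_t$ has $|B|\le r^{-1/2}$ on $[1,b]$, and $|B(x)|\ge cL^{-C}r^{-\omega(x)/2}$ for all positive $x\notin[1,b]$.*

**Proof.** Let $\lambda(t)=\{\pi I(1)\sqrt{(t^2-1)(b^2-t^2)}\}^{-1}$ on $(1,b)$. Let $U(\zeta,t)=-\log|B_t(\zeta)|$ and $\Omega(\zeta)=\int_1^bU(\zeta,t)\lambda(t)\,dt$. Since $\lambda\in L^{3/2}$, $\Omega$ is continuous. It is harmonic off $[1,b]$, and it vanishes on the imaginary axis and at infinity.

In the first quadrant, $\Omega$ is the real part of an analytic function with derivative

$$\int_1^b\frac{2t\lambda(t)}{t^2-\zeta^2}\,dt=\frac1{I(1)\sqrt{(1-\zeta^2)(b^2-\zeta^2)}} .$$

This identity is the Stieltjes transform of the arcsine law in the variable $t^2$. The boundary values are positive on $(0,1)$, imaginary on $(1,b)$ and negative on $(b,\infty)$. Integrating, with the substitution $t\mapsto b/t$ on the last interval, shows that $\Omega=\omega$ on $(0,\infty)$. The maximum principle applied to $\Omega-\operatorname{Re}\zeta$ completes (i).

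For (ii), let $\lambda_0=\int\lambda$. Choose $1=t_0<\dots<t_m=b$ so that each cell has mass $\lambda_0/m$, and put $B=\prod_{l=1}^{m-1}B_{t_l}$. The function $U(x,\cdot)\ge0$ increases on $t<x$ and decreases on $t>x$.

If $x\notin[1,b]$, pair each node with the adjacent cell nearer to $x$. This gives $-\log|B(x)|\le m\omega(x)/\lambda_0$.

If $x\in[1,b]$, fix a cell containing $x$. It contributes at most $C(\log m)/m$ to $\Omega(x)=1$. Indeed, $U\le\log(2bm^3)$ where $|t-x|>m^{-3}$, and Hölder's inequality with exponents $3/2$ and $3$ handles the rest. Pair every other cell with its endpoint nearer to $x$. This gives $-\log|B(x)|\ge m/\lambda_0-C\log m$.

Now take $m=\lceil\lambda_0(\tfrac12\log r+C'\log L)\rceil$ with $C'$ large. ∎

### A.3 Perturbations of the cluster distribution

Call a $C^4$ function $p:\mathbb R\setminus\{0\}\to\mathbb C$ *admissible* if $p(-u)=\overline{p(u)}$ and

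$$\|p\|_*=\sum_{m=0}^4\int(1+u^2)\,|u^mp^{(m)}(u)|\,du<\infty .$$

For a real random variable $W$, put $p[W]=\int\mathbb E e^{iuW}p(u)\,du$. This number is real, and $|p[W]|\le\|p\|_*$.

**Lemma 4.** *Let $h$ be real and even, with $\mathcal Fh\in C_c^\infty(\mathbb R\setminus\{0\})$. For each admissible $p$ there is a real signed measure $\kappa_p$ on $\mathbb R^2$ such that, for every $W$,*

$$\int\operatorname{Law}(f+\sigma W)\,d\kappa_p(f,\sigma)=p[W]\,h(y)\,dy .$$

*It has a density and total mass zero, and is invariant under $(f,\sigma)\mapsto(-f,-\sigma)$. Moreover, $\int(1+f^2+\sigma^2)\,d|\kappa_p|\le C_h\|p\|_*$.*

**Proof.** Put $\varphi_\sigma(t)=\mathcal Fh(t)\,|t|\,p(t\sigma)$, and take the density $\kappa_p(f,\sigma)=(2\pi)^{-1}\int e^{-itf}\varphi_\sigma(t)\,dt$. The substitution $t\mapsto-t$ shows that it is real and invariant. Integration by parts gives

$$(1+f^4)|\kappa_p(f,\sigma)|\le\int\big(|\varphi_\sigma|+|\varphi_\sigma^{(4)}|\big)\,dt\le C_h\sum_{m=0}^4\int_{\operatorname{supp}\mathcal Fh}|\sigma^mp^{(m)}(t\sigma)|\,dt .$$

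The moment bound follows by substituting $u=t\sigma$. The Fourier transform of the mixture at $t$ is

$$\int\mathbb Ee^{it\sigma W}\varphi_\sigma(t)\,d\sigma=p[W]\,\mathcal Fh(t).$$

Taking $t=0$ gives total mass zero. ∎

**Lemma 5 (Normal individuals).** *Let $H\in\mathcal B$, $z>0$ and $\epsilon_0\in(0,1)$. There is an admissible $p$ with $\|p\|_*\le CL^C$ such that*

$$\Big|\int e^{-u^2z/Z}p(u)\,du-e^{-\log^2(Z/z)}H(Z)\Big|\le\frac{\epsilon_0}r\qquad\text{for all }Z>0.$$

*Here $C$ depends only on $K$ and $\epsilon_0$.*

**Proof.** Put $y=\log(Z/z)$ and $F(y)=e^{-y^2}H(ze^y)$. Since $\bar g_Z(v)=\bar g_1(v+\log Z)$, the Fourier transform of $y\mapsto H(ze^y)$ has modulus $C|\mathcal F\psi(t)|\,|\Gamma(s+it)|$. The function $\mathcal FF$ is the convolution of that transform with a Gaussian, so it is entire. By Cauchy–Schwarz and Stirling's formula, on $|\operatorname{Im}t|\le2$,

$$|\mathcal FF(t)|\le C(1+|t|)^{s}e^{-\pi|\operatorname{Re}t|/2},\qquad\frac1{|\Gamma(1-it)|}\le C(1+|t|)^{3/2}e^{\pi|\operatorname{Re}t|/2}.$$

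Let $m_0=C_1L$ and $\vartheta(t)=\pi^{-1/2}\int_{-m_0}^{m_0}e^{-(t-t')^2}dt'$. On the same strip, $|\vartheta(t)|\le e^4\vartheta(\operatorname{Re}t)$. Define a real function $\Lambda$ by

$$\mathcal F\Lambda(t)=\vartheta(t)\,\mathcal FF(t)/\Gamma(1-it).$$

The right side is entire. Moving the inversion contour to $\operatorname{Im}t=\pm2$ gives $|\Lambda^{(m)}(v)|\le Cm_0^Ce^{-2|v|}$ for $m\le5$. Hence $p(u)=\Lambda'(\log u^2)/|u|$ is admissible, with

$$\|p\|_*\le C\sum_{m=1}^5\int(1+e^v)|\Lambda^{(m)}(v)|\,dv\le Cm_0^C .$$

Substituting $v=\log u^2$ and integrating by parts,

$$\int e^{-u^2z/Z}p(u)\,du=\int\exp(-e^{v-y})\Lambda'(v)\,dv=\mathbb E\,\Lambda(y+\log\mathcal E),$$

where $\mathcal E$ is standard exponential. As a function of $y$, this has Fourier transform $\Gamma(1-it)\mathcal F\Lambda=\vartheta\,\mathcal FF$. It therefore differs from $F$ by at most $\int(1-\vartheta)|\mathcal FF|$.

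On the real line $0\le\vartheta\le1$, and $1-\vartheta\le e^{-m_0^2/4}$ for $|t|\le m_0/2$. So the last integral is at most $Ce^{-m_0/2}$, which is at most $\epsilon_0/r$ for large $C_1$. ∎

**Lemma 6 (Poisson individuals).** *Let $W_x=\operatorname{Poisson}(x)/x$. For each real $A\in C^7[1,b]$ there is an admissible $p$ with $\|p\|_*\le C_b\|A\|_{C^7}$ and $p[W_x]=A(x)$ for all $x\in[1,b]$.*

**Proof.** Fix a smooth cutoff $\vartheta_1$ that equals one on $[1/b,1]$ and is supported in $J=[1/(2b),2]$. Extend $v\mapsto ve^{1/v}A(1/v)$ beyond $[1/b,1]$ by its Taylor polynomials at the endpoints, and multiply by $\vartheta_1$. Call the result $\chi_0$.

On $C^7$ functions supported in $J$, define

$$\mathcal T\chi(v)=\vartheta_1(v)\sum_{m\ge2}\frac{v^{1-m}}{m!}\chi(mv).$$

Only $m\le4b$ contribute, so $\mathcal T$ is bounded. If $\chi$ vanishes above $t$, then $\mathcal T\chi$ vanishes above $t/2$. So $\mathcal T$ is nilpotent, and the finite sum $\chi=\sum_{l\ge0}(-\mathcal T)^l\chi_0$ solves $\chi+\mathcal T\chi=\chi_0$ with $\|\chi\|_{C^7}\le C_b\|A\|_{C^7}$.

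At $v=1/x$ with $x\in[1,b]$, this equation reads

$$A(x)=e^{-x}\sum_{m\ge1}\frac{x^m}{m!}\chi(m/x)=\mathbb E\chi(W_x).$$

Take $p$ with $\mathcal Fp=\chi$, so that $p[W_x]=\mathbb E\chi(W_x)$. By Cauchy–Schwarz and Plancherel's identity,

$$\|p\|_*\le C\sum_{m\le4}\|(1+|u|)^7p^{(m)}\|_2\le C_b\|\chi\|_{C^7}.\qquad∎$$

## Appendix B: Proofs of main results

### B.1 Proof of Proposition 1

(i) Suppose the error at the larger size is distributed as $c$ times the error at the smaller size. Comparing variances gives $|c|<1$. The characteristic function of $f_i$ then satisfies $\varphi(t)=\varphi(ct)e^{-at^2}$ for some real $a$. Iteration gives $\varphi(t)=\exp\{-at^2/(1-c^2)\}$.

(ii) Let $f$ equal zero with probability $1-p$, and $\pm1/p$ with probability $p/2$ each. Its variance is $1/p$. Let $X$ be independent and uniform on $[1,b]$. By the law of large numbers, the empirical law of the rescaled residuals converges to the law of

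$$(f+\xi/\sqrt X)\sqrt{(1+p)/(1+p/X)} .$$

This law has a positive density. So the critical value converges to the $1-\alpha$ quantile $q_p$ of its absolute value, and coverage converges to $\mathbb P(|f+\xi|\le q_p)$.

As $p\to0$, this tends to $\mathbb P(|\xi|\le q)$, where $q$ is the $1-\alpha$ quantile of $|\xi|/\sqrt X$. Finally,

$$\alpha=\frac1{b-1}\int_1^b\mathbb P(\xi^2>q^2x)\,dx\le\frac1{(b-1)q^2}.\qquad∎$$

### B.2 Proof of Theorem 1 and Corollary 1

Fix $j$. Let $\mu_{j,Z}$ be the law of $M_j(\boldsymbol\gamma+\boldsymbol\eta)$ for a cluster of size $Z$, and write $\mu_j=\mu_{j,Z_j}$. Then $\mathbb E\hat\nu_j=\sum_iw_{ij}\mu_{j,Z_i}$.

*Normal approximation within clusters.* We use Theorem 1.1 of Raič (2019). It concerns independent centered vectors $X_m\in\mathbb R^{T'}$ whose covariance matrices sum to the identity. On measurable convex sets, the law of their sum differs from the standard normal law by at most $(42T'^{1/4}+16)\sum_m\mathbb E\|X_m\|^3$.

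Apply this given $P$, in the range of $\Sigma(P)$, and then average over $P$. We get

$$\|\mu_{j,Z}-\mu^G_{j,Z}\|_{\mathcal R}\le C_T\bar\beta/\sqrt Z .$$

Here $\mu^G_{j,Z}$ is the law of

$$M_j(\boldsymbol\gamma+f(P))+(M_j\Sigma(P)M_j')^{1/2}\,\xi/\sqrt Z,$$

with $\xi\sim N(0,I_K)$ independent of $P\sim\Pi$.

*Bias.* Write $\xi/\sqrt Z=\sqrt{2e^V}\,\Theta$. Here $\Theta$ is uniform on the unit sphere, and $V$ is independent of $\Theta$ with density $g_Z$. Conditioning on $V$ gives $\mu^G_{j,Z}(R)=\int\psi_R\,g_Z$, where $0\le\psi_R\le1$ does not depend on $Z$. Hence

$$\Big\|\mu^G_{j,Z_j}-\sum_iw_{ij}\mu^G_{j,Z_i}\Big\|_{\mathcal R}\le\Big\|g_{Z_j}-\sum_iw_{ij}g_{Z_i}\Big\|_1 .$$

*Sampling error.* Rectangles pick out at most $(N_0+1)^{2K}/2$ subsets of $N_0$ points. Symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\|\hat\nu_j-\mathbb E\hat\nu_j\|_{\mathcal R}\le4\sqrt{K\log(N_0+1)}\,\|w_j\|_2 .$$

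The three bounds together show that $\sum_j\mathbb E\|\hat\nu_j-\mu_j\|_{\mathcal R}\le\varepsilon/2$.

*Projection and convolution.* Round each coordinate to the nearest grid value, breaking ties downward. This map fixes $\hat\nu_j$, and preimages of rectangles under it are rectangles. So the image of $\mu_j$ is feasible in Step 3 and lies within $\|\mu_j-\hat\nu_j\|_{\mathcal R}$ of $\hat\nu_j$. Hence $\|\hat\mu_j-\mu_j\|_{\mathcal R}\le2\|\hat\nu_j-\mu_j\|_{\mathcal R}$.

Convolution with a probability measure does not increase $\|\cdot\|_{\mathcal R}$. Replacing the factors of $\mu=\mu_1*\dots*\mu_{N_1}$ one at a time gives $\mathbb E\|\hat\mu-\mu\|_{\mathcal R}\le\varepsilon$.

*Bounding $\varepsilon$.* Each $g_{Z_i}$ has mass at most $Ce^{-L/2}\le Cr^{-1/2}$ outside $[-\log\max_iZ_i-L,\ -\log n+L]$. Apply Cauchy–Schwarz on this interval and use (1). The first term in the bracket defining $\varepsilon$ is then at most

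$$C\rho_j\sqrt{L+\log(\max_iZ_i/n)}+C(1+\sqrt r\rho_j)\,r^{-1/2},$$

and the last summand is at most $3C\rho_j$.

Since $\log(1+x)/x$ is decreasing, $\log(N_0+1)/\tau\le\log(r+1)\le L$. So the second term is at most $4\sqrt{KL}\,\rho_j$. Since all sizes are at least $r$, the third is at most $3C_T\bar\beta\rho_j$. This proves the theorem.

*The corollary.* We have $\hat\pi=\mu(\hat R)$ for $\hat R=\prod_k[\hat c_k-\hat\iota_k\hat q,\ \hat c_k+\hat\iota_k\hat q]$. By the definition of $\hat q$,

$$\hat\mu(\operatorname{int}\hat R)\le1-\alpha\le\hat\mu(\hat R).$$

Thus $\hat\pi\ge1-\alpha-\|\hat\mu-\mu\|_{\mathcal R}$. With continuous marginals, $\hat\pi=\mu(\operatorname{int}\hat R)\le1-\alpha+\|\hat\mu-\mu\|_{\mathcal R}$. Take expectations. ∎

### B.3 Proof of Proposition 2

The kernel depends only on ratios, so Lemma 1 applies with $x_i$ in place of $Z_i$, keeping $r$ and $\tau$ unchanged.

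*Upper bound.* The function $H_j$ extends analytically to $\operatorname{Re}\zeta>0$, where $\|\bar g_\zeta\|_2=(|\zeta|/\operatorname{Re}\zeta)^s$. Hence $\Phi(\zeta)=\zeta^{-s}H_j(\zeta)$ satisfies $|\Phi(\zeta)|\le(\operatorname{Re}\zeta)^{-s}$.

By Lemma 1(i), Lemma 2 applies to $2^{-s}\Phi$. So for some $M=CL^C$ we have $|\Phi|\le Mr^{-1/2}$ on $[1,b]$ and $|\Phi|\le M$ on $\operatorname{Re}\zeta\ge1/L$. The function

$$\log|\Phi/M|+\tfrac12(\omega-1/L)\log r$$

is subharmonic and bounded above on $\{\operatorname{Re}\zeta>1/L\}\setminus[1,b]$. By Lemma 3(i), it is nonpositive at every finite boundary point. By the extended maximum principle, it is nonpositive throughout. For large $r$ we have $x_j>1/L$, so

$$\rho_j=x_j^s\,\Phi(x_j)\le CMr^{-\omega(x_j)/2}.$$

*Lower bound.* If $x_j\in[1,b]$, use (1). Otherwise take $B$ from Lemma 3(ii). By Lemma 1(iii), $B\,\mathsf k(\cdot,x_j)\in\mathcal B$. Lemma 1(ii) then gives $|B(x_j)|\le2\rho_j$. ∎

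### B.4 Proof of Theorem 2

Choose $\mathbf e\in\mathbb R^T$ that is not orthogonal to any nonzero row of any $M_l$. All individual shocks will be scalar multiples of $\mathbf e$, so we work with scalar laws. Then $S=\sum_{l\le N_1}\mathbf m_lX_l$, where $\mathbf m_l=M_l\mathbf e\ne0$ and $X_l$ is the scalar cluster average.

*Step 1: a base model and the shape of the perturbation.* Under $\Pi_0$, let $P$ be a point mass at a Student $t_5$ variable. Cluster averages of every size then have the $t_5$ density $q_0\le1$. Let $\mu^0$ be the resulting law of $S$.

Let $\mathcal R_0$ be the set of $D$-balanced rectangles with $|\mu^0(R)-(1-\alpha)|\le\alpha(1-\alpha)/2$. It is nonempty because $\mu^0$ has continuous marginals. Its members have probability at most $1-\alpha/2$, so balance places them all inside one bounded cube $R_1$.

Under $\Pi_0$, define

$$\Psi_{l,R}(y)=\mathbb P\Big(\mathbf m_ly+\sum_{l'\ne l}\mathbf m_{l'}X_{l'}\in R\Big).$$

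For $R\in\mathcal R_0$, we have $\int\Psi_{l,R}\ge\int\Psi_{l,R}\,q_0\ge(1-\alpha)/2$. Also $\Psi_{l,R}\le\Psi_{l,R_1}$, which is integrable by Fubini's theorem because $\mathbf m_l\ne0$.

Take $h_0$ as in Lemma 4 with $h_0(0)=1$, and let $h(y)=h_0(t_0y)$. By dominated convergence, $\int|1-h|\Psi_{l,R_1}\to0$ as $t_0\to0$. Fix $t_0>0$ so small that

$$\int h\,\Psi_{l,R}\ge\frac{1-\alpha}4\qquad\text{for all }l\le N_1\text{ and }R\in\mathcal R_0. \tag{2}$$

*Step 2: how the perturbation varies with size.* Let $H=\pm H_j\prod_lB_{Z_l}$, where the product runs over treated $l$ with $Z_l\ne Z_j$. Choose the sign so that $H(Z_j)>0$. By Lemma 1, $H\in\mathcal B$.

The function $F(Z)=e^{-\log^2(Z/Z_j)}H(Z)$ vanishes at all treated sizes other than $Z_j$. With $c_d=\{d/(2+d)\}^{N_1}$, it satisfies

$$F(Z_j)\ge c_d\rho_j,\qquad\sum_{i\in\mathcal I_0}F(Z_i)^2\le\tau .$$

Apply Lemma 5 with $z=Z_j$ and a small constant $\epsilon_0$, to be fixed in Step 4. Call the result $p_1$. Associate with $(f,\sigma)$ the individual law $N(f,2Z_j\sigma^2)$, which has $\beta\le2$. An average of $Z$ draws is distributed as $f+\sigma W$ with $W\sim N(0,2Z_j/Z)$.

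By Lemma 4, mixing over $\kappa_{p_1}$ gives this average the signed density $A(Z)h$, where

$$A(Z)=\int e^{-u^2Z_j/Z}p_1(u)\,du .$$

By Lemma 5 and (1),

$$|A-F|\le\epsilon_0/r\le2\epsilon_0\rho_j,\qquad\sum_{i\in\mathcal I_0}A(Z_i)^2\le4\tau .$$

In case (a), put $p_2=0$ and $a=A$.

In case (b), the function $x\mapsto A(\underline Zx)$ is analytic on the right half-plane and bounded there by $\|p_1\|_*\le CL^C$. Its mean square over the controls is at most $4/r$. After dividing it by $CL^C$, Lemma 2 applies and bounds its $C^7[1,b]$ norm by $CL^Cr^{-1/2}$. Lemma 6 then gives $p_2$ with

$$\|p_2\|_*\le CL^Cr^{-1/2},\qquad p_2[W_x]=A(\underline Zx)\quad\text{for }x\in[1,b].$$

For this second component, associate with $(f,\sigma)$ the individual law of $f+\sigma\underline Z\cdot\operatorname{Poisson}(1/\underline Z)$. An average of $Z$ draws is distributed exactly as $f+\sigma W_{Z/\underline Z}$.

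A Poisson variable with mean $t\le1$ has third absolute central moment at most $\sqrt{t(t+3t^2)}\le2t$. Also $r=n$ and $n/b\le\underline Z\le n/c_0$. So these individual laws have $\beta\le2\sqrt{\underline Z}\le C\sqrt r$.

Put $a(Z)=A(Z)-p_2[W_{Z/\underline Z}]$. This vanishes on $[\underline Z,b\underline Z]$. Since $\omega(x_j)$ is bounded away from one, Proposition 2 gives $\|p_2\|_*\le\epsilon_0\rho_j$ for $r\ge r_0$.

In case (a) we have $\tau=1$, and in case (b) $a$ vanishes at the controls. So in both cases,

$$|a-F|\le3\epsilon_0\rho_j,\qquad\sum_{i=1}^Na(Z_i)^2\le C. \tag{3}$$

*Step 3: the two models.* Let $\kappa$ be the image of $\kappa_{p_1}$ minus the image of $\kappa_{p_2}$, as measures on individual laws. Let $\bar\kappa$ be the sum of the images of $|\kappa_{p_1}|$ and $|\kappa_{p_2}|$, with total mass $\|\bar\kappa\|$. Define

$$\Pi_\pm=(1-\varsigma\|\bar\kappa\|)\,\Pi_0+\varsigma(\bar\kappa\pm\kappa).$$

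Given a small constant $\epsilon_1\le1/2$, we can take $\varsigma=cL^{-C}\le\epsilon_1$ such that

$$\varsigma\sum_{m=1}^2\int(1+f^2+\sigma^2)\,d|\kappa_{p_m}|\le\epsilon_1,\qquad\varsigma\big(2\|\kappa_{p_1}\|+C\sqrt r\,\|\kappa_{p_2}\|\big)\le\bar\beta .$$

Then $\Pi_\pm$ are probability measures in $\mathcal P(\bar\beta)$. The first inequality gives the stated second moment bound. The invariance in Lemma 4 gives symmetry of the errors.

Let $q_Z^\pm$ be the densities of a cluster average of size $Z$ under $\Pi_\pm$. By construction,

$$q_Z^\pm\ge(1-\epsilon_1)q_0,\qquad q_Z^+-q_Z^-=2\varsigma\,a(Z)\,h .$$

This proves (iii).

Since $h$ is a Schwartz function, $\int h^2/q_0<\infty$. The chi-square divergence between $q_Z^+$ and $q_Z^-$ is therefore at most $C\varsigma^2a(Z)^2$. By independence and (3), the Kullback–Leibler divergence between the two laws of the data is at most $C\varsigma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ when $\epsilon_1$ is small.

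*Step 4: separation.* Let $\mu_\pm$ be the two laws of $S$. They are within $N_1\epsilon_1$ of $\mu^0$ in total variation. For $R\in\mathcal R_0$, changing the law of one treated cluster at a time gives

$$\mu_+(R)-\mu_-(R)=2\varsigma\sum_{l=1}^{N_1}a(Z_l)\,J_l .$$

Here $J_l$ is the integral in (2), with the laws of the other treated averages replaced by $q^+$ or $q^-$. This replacement changes the integral by at most $N_1\epsilon_1\|h\|_1$. So $(1-\alpha)/8\le J_l\le\|h\|_1$ for small $\epsilon_1$. By (3),

$$\mu_+(R)-\mu_-(R)\ge2\varsigma\rho_j\Big\{\frac{c_d(1-\alpha)}8-3\epsilon_0N_1\|h\|_1\Big\}.$$

Fix $\epsilon_0$ so that the expression in braces is at least $c_d(1-\alpha)/16$. This choice depends only on Step 1 and on $d$. We obtain

$$\mu_+(R)-\mu_-(R)\ge2\delta\quad\text{for all }R\in\mathcal R_0,\qquad\delta=cL^{-C}\rho_j .$$

Reducing $c$ and $\epsilon_1$ if necessary, we may assume that $\delta+N_1\epsilon_1\le\alpha(1-\alpha)/2$.

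Since $\mathcal R_0$ is nonempty, the two events $\{\|\tilde\mu-\mu_\pm\|_{\mathcal R}<\delta\}$ are disjoint. So are the two events

$$\{\hat R\text{ is }D\text{-balanced and }|\mu_\pm(\hat R)-(1-\alpha)|<\delta\},$$

because either one implies $\hat R\in\mathcal R_0$.

For disjoint events $E_+$ and $E_-$, Step 3 gives $\mathbb P_+(E_+^c)+\mathbb P_-(E_-^c)\ge1/2$. This proves (i) and (ii). ∎
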